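\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\Cc}{\mathscr{C}}
\newcommand{\Ln}{\mathscr{L}_n}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Erasure thresholds for data-driven prediction\\ from irregularly measured data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when one trajectory with missing inputs and outputs determines a linear time-invariant (LTI) system with $m$ inputs, $p$ outputs and known order $n$. No complete window of data is assumed. A counter that reads only the pattern of missing entries decides, except at one borderline value, whether every controllable system is determined by almost all of its trajectories. If whole samples are kept independently with probability $\rho$, then almost every system has a sharp threshold at $\rho=m/(m+p)$. Above it, a data length linear in $n$ suffices. Below it, exact recovery needs a length exponential in $n$. We then give a recursive least-squares algorithm that builds a predictor at every rate above the threshold. For almost every stable plant, with i.i.d.\ uniform inputs and bounded input-independent noise, the error is at most a plant-dependent multiple of the noise level, up to logarithmic factors. Data length and computation are polynomial in the dimensions, the settling time, the inverse distance to the threshold and the logarithm of the inverse noise level. The same holds for every stable controllable plant under every input-independent pattern that keeps more than a fraction $m/(m+1)$ of the samples.
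\end{abstract}

\noindent\textbf{Keywords:} Data-driven predictive control, missing data, behavioral approach, identifiability, uncertainty quantification.

\section{Introduction}

Data-driven predictive control (DDPC) \cite{Coulson,Berberich} replaces a model by a matrix whose image is the set of all trajectories of a given length. The fundamental lemma \cite{Willems} supplies such a matrix from one complete, persistently exciting experiment. Alsalti, Barkey, Lopez and M\"uller \cite{eDDPC} showed that the experiment need not grow with the prediction horizon. Their efficient scheme (eDDPC) builds the predictor from the kernel of a shallow Hankel matrix. They point out that this can also work for irregularly measured data, provided that the kernel can be computed from the available samples. Their analysis is for complete data. This leaves two questions: which irregular records contain the predictor, and can it be extracted efficiently in the presence of noise?

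Existing guarantees need structure in the missing data. One can use the complete segments of a record \cite{vanWaarde}, but they must be longer than the lag. Under independent losses at any fixed positive rate, the waiting time for one such segment is exponential in the lag. The kernel methods in \cite{irregular,periodic} can work without such segments, and are guaranteed for periodically missing outputs. Likelihood methods \cite{Isaksson}, nuclear norm minimization \cite{Liu} and structured low-rank approximation (SLRA) \cite{SLRA} accept any pattern, but to our knowledge they come with no recovery threshold. The recent works \cite{Gong,Tyagi} consider subsampled state trajectories. Missing \emph{inputs} cause a particular difficulty, because each one is a new unknown that affects all later outputs.

\emph{Contributions:} First, we give a necessary and a sufficient condition on an arbitrary pattern for every controllable system of order $n$ to be determined by almost all of its trajectories. They leave a single value of one integer undecided. When only outputs are missing, any $(m+1)(n+1)+n$ samples of each output suffice, wherever they are placed. Second, we show that under independent loss of whole samples, the data length needed for almost every system changes from linear to exponential in $n$ at the rate $m/(m+p)$. At this rate, the measured numbers are just as many as the free inputs. Third, we show that under the sufficient condition, any SLRA fit within the noise level has an error linear in that level. Finally, we give a robust algorithm that works at every rate above these thresholds. For stable plants with i.i.d.\ uniform inputs, and input-independent noise and losses, it needs polynomial data length and computation. For a fixed plant, the data length is polylogarithmic in the inverse noise level. In contrast, an average of products of measured entries has a statistical error of order $T^{-1/2}$ even without noise.

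Several of our tools come from other fields. Erasure decoding of a \emph{known} convolutional code is studied in \cite{Tomas}. Our generic rank formula is close to the existence theorem for complete maximum distance profile codes \cite{Lieb}, and its proof uses a dominant-term argument as in \cite{Almeida}. Dimension counts for identifiability appear in \cite{Sontag,Pimentel}. The algorithm combines self-normalized confidence sets \cite{Abbasi}, the ``predict or learn'' principle \cite{KWIK}, weighting by upper variance bounds \cite{Zhou} and recursive preconditioning of a covariance \cite{Kamath}.

Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:nominal} treats noise-free data, and Section~\ref{sec:uq} quantifies the effect of noise. Section~\ref{sec:robust} presents the algorithm and its guarantees. Section~\ref{sec:examples} contains examples and Section~\ref{sec:conclusions} concludes.

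\emph{Notation:} We write $\Z_{[a,b]}$ for the integers from $a$ to $b$, and $w_{[a,b]}$ for the stacked samples $w_a,\dots,w_b$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|x\|_V^2=x^\top Vx$. The orthogonal projector onto a subspace $\mathcal V$ is $\Pi_{\mathcal V}$. As in \cite{Padoan}, $\gap(\mathcal V,\mathcal W)=\|\Pi_{\mathcal V}-\Pi_{\mathcal W}\|$. We use the standard fact that
\begin{equation}\label{eq:gap}
\dim\mathcal W\le\dim\mathcal V\quad\Longrightarrow\quad \gap(\mathcal V,\mathcal W)=\max_{v\in\mathcal V,\ \|v\|=1}\dist(v,\mathcal W).
\end{equation}

\section{Preliminaries}\label{sec:prelim}

\subsection{Behaviors and annihilators}

Fix $m,p,n\ge1$ and let $q=m+p$. The behavior of
\[
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\qquad t\ge0,
\]
is the set of all its trajectories $w_t=(u_t,y_t)\in\R^q$, over all inputs and initial states. Let $\Ln$ be the set of behaviors that have a realization with at most $n$ states. Every $\B'\in\Ln$ satisfies $\dim\B'|_T\le mT+n$, where $\B'|_T$ is its restriction to $\Z_{[0,T-1]}$.

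Throughout, the true system $\B$ is \emph{controllable of order $n$}, meaning that it has a controllable and observable realization with $n$ states. Its transfer function is $G$. No other member of $\Ln$ has this transfer function, and $\dim\B|_N=mN+n$ for $N\ge n$. ``Almost every system'' refers to Lebesgue measure on $(A,B,C,D)$. ``Almost every trajectory'' refers to Lebesgue measure on $\B|_T$.

An \emph{annihilator} of a behavior is a polynomial row $\lambda(z)=\sum_t\lambda_tz^t$ with $\lambda(\sigma)w=0$ for all its trajectories, where $(\sigma w)_t=w_{t+1}$. We identify $\lambda$ with its coefficient vector. The annihilators of degree less than $T$ then form the orthogonal complement of the length-$T$ trajectories. A set of annihilators has \emph{full rank} if its rank over $\R(z)$ is $p$. Let $y^i$ denote the $i$th output. Since the inputs are free, $p$ nonzero annihilators, of which the $i$th involves only $(u,y^i)$, have full rank.

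Fix a prediction length $N\ge n$. We identify $\R^{q(N+2n)}$ with the signals on $\Z$ that vanish outside $\Z_{[-n,N+n-1]}$. Let $\Cc$ be the subspace of those that $\B$ generates while moving from the zero state at time $-n$ to the zero state at time $N+n$. Let $S$ denote restriction to $\Z_{[0,N-1]}$.

\begin{lemma}\label{lem:ann}
\textup{(a)} If $\phi\ne0$ is a scalar polynomial and $\phi\lambda$ annihilates $\B$, then so does $\lambda$.

\textup{(b)} Two systems with a common full rank set of annihilators have the same transfer function.

\textup{(c)} We have $\dim\Cc=m(N+2n)-n$ and $S\Cc=\B|_N$. For any full rank set of annihilators of $\B$, the space $\Cc$ consists of the signals in $\R^{q(N+2n)}$ that they annihilate on all of $\Z$.
\end{lemma}

\begin{proof}
Applying an annihilator to delayed impulse responses gives $\lambda(z)[I;G(z)]=0$. For $\B$ the converse also holds, since every trajectory is the tail of a zero-state response. This proves (a). The kernel over $\R(z)$ of a full rank set has dimension $m$, so it is the column span of $[I;G]$. This proves (b). It also shows that a finitely supported signal is annihilated exactly when it is a zero-state response. By observability, the state is then zero at time $N+n$. The other two claims in (c) follow from controllability in $n$ steps.
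\end{proof}

\subsection{Dimension counts}

Semialgebraic maps do not increase dimension, and taking closures preserves it. If all nonempty fibers of a semialgebraic map have dimension at least (at most) $k$, then the dimension of its domain is at least (at most) $k$ plus that of its image \cite{BCR}. The following lemma is an immediate consequence.

\begin{lemma}\label{lem:dim}
Let $(\mathcal V_\zeta)_{\zeta\in\mathcal Z}$ be a semialgebraic family of affine subspaces of a Euclidean space, each of codimension greater than $\dim\mathcal Z$. Then their union has measure zero.
\end{lemma}

We put
\[
\nu=nq+mp,\qquad \nu_1=n(m+1)+m .
\]
Every member of $\Ln$ has an observable realization with $n'\le n$ states, whose similarity orbit has dimension $n'^2$. Hence the subspaces $\B'|_T$, $\B'\in\Ln$, form a semialgebraic family of dimension at most $\nu$. For single-output systems the bound is $\nu_1$.

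\section{Nominal recovery from irregularly measured data}\label{sec:nominal}

\subsection{Redundancy of a pattern}

A \emph{pattern} is a set $\Omega\subseteq\Z_{[0,T-1]}\times\Z_{[1,q]}$ of measured entries. We write $w|_\Omega$ and $\B|_\Omega$ for the restrictions to these entries. Let $\A_\Omega(\B)$ be the space of annihilators whose coefficients are supported on $\Omega$. It is the orthogonal complement of $\B|_\Omega$ in $\R^\Omega$.

\begin{definition}
The data $w|_\Omega$ \emph{determine} $\B$ if $\B$ is the only $\B'\in\Ln$ with $w|_\Omega\in\B'|_\Omega$.
\end{definition}

Let $k_t$ be the number of entries missing at time $t$. Starting from $h_0=n$, run the counter
\begin{equation}\label{eq:counter}
g_t=\max\{0,\,p-k_t-h_t\},\qquad h_{t+1}=\min\{n,\,\max\{0,\,h_t+k_t-p\}\}.
\end{equation}
One may think of $h_t$ as the number of state directions that past measurements leave unknown, and of $g_t$ as the number of equations left over at time $t$. We define
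\[
r(\Omega)=\sum_{t=0}^{T-1}g_t,\qquad f(\Omega)=\#\{t: g_t=p\}=\#\{t:h_t=k_t=0\}.
\]
We call $r$ the \emph{redundancy}. Let $r_i(\Omega)$ be the redundancy of the channels $(u,y^i)$ alone, computed with $p=1$. These integers depend only on the pattern and the dimensions.

\begin{lemma}\label{lem:rank}
For every pattern,
\begin{equation}\label{eq:intervals}
r(\Omega)=\max_{\mathcal I}\ \sum_{I\in\mathcal I}\Big(\sum_{t\in I}(p-k_t)-n\Big),
\end{equation}
where $\mathcal I$ ranges over the possibly empty families of disjoint intervals in $\Z_{[0,T-1]}$. Every $\B'\in\Ln$ satisfies $\dim\A_\Omega(\B')\ge r(\Omega)$. For almost every system, equality holds for all patterns.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:rank}.
\end{proof}

We call $\B$ \emph{regular} if equality holds for all patterns.

\subsection{Patterns that determine the behavior}

The following theorem is the main result of this section.

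\begin{theorem}\label{thm:exact}
Let $\Omega$ be any pattern.
\begin{itemize}
\item[\textup{(a)}] If $\min_i r_i(\Omega)>\nu_1$, then every controllable system $\B$ of order $n$ is determined by $w|_\Omega$ for almost every $w\in\B|_T$.
\item[\textup{(b)}] If $\min_i r_i(\Omega)<\nu_1$, then there is a controllable system of order $n$ that almost none of its trajectories determines.
\item[\textup{(c)}] If $f(\Omega)>\nu$, then every regular controllable system $\B$ of order $n$ is determined by $w|_\Omega$ for almost every $w\in\B|_T$.
\item[\textup{(d)}] If $r(\Omega)<\nu$, then for almost every system, almost no trajectory determines it.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

No stability is assumed. There are finitely many patterns for each $T$, so the exceptional sets in (a) and (c) can be chosen independently of $\Omega$. The pattern may therefore depend on the data. For $p=1$ we have $r=r_1=f$ and $\nu=\nu_1$. For $p>1$, parts (c) and (d) leave a larger gap, to which we return in Section~\ref{sec:examples}.

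\begin{corollary}\label{cor:any}
The hypothesis of Theorem~\ref{thm:exact}\textup{(a)} holds in each of the following cases.
\begin{itemize}
\item[\textup{(a)}] All inputs are known, and each output is measured at least $(m+1)(n+1)+n$ times.
\item[\textup{(b)}] For some $\gamma\in(0,1]$ and each $i$, at most $(1-\gamma)T$ entries of $(u,y^i)$ are missing, and $\gamma T\ge(m+1)(n+1)+n$.
\end{itemize}
\end{corollary}

\begin{proof}
Use the single interval $\Z_{[0,T-1]}$ in \eqref{eq:intervals}.
\end{proof}

For $p=1$, the shortest informative experiment with \emph{complete} data has $2n+m(n+1)$ samples \cite{shortest}. By (a), moving the output measurements to arbitrary times costs at most one more of them. If whole samples are lost, then (b) applies to long enough records whenever the fraction kept exceeds $m/(m+1)$ by a fixed margin. This fraction cannot be lowered when $n\ge m$, because losing every $(m+1)$th sample gives $r_i=0$ for all $T$.

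When losses are random, the outputs of a regular system cooperate, and the threshold becomes $m/q$.

\begin{theorem}\label{thm:random}
Let each sample $w_t$ be kept with probability $\rho$ and otherwise be lost entirely, independently over time. The constants below depend only on $m,p,\rho$.
\begin{itemize}
\item[\textup{(a)}] If $\rho>m/q$, there is $c>0$ such that the following holds for $\delta\in(0,1)$ and $T\ge c\,(n+\ln(1/\delta))$. With probability at least $1-\delta$, every regular controllable system of order $n$ is determined by almost all of its trajectories.
\item[\textup{(b)}] If $\rho<m/q$, there is $\vartheta>0$ such that the following holds with probability at least $1-Te^{-\vartheta n}$. Every regular system satisfies $\B|_\Omega=\R^\Omega$, and so is consistent with any data whatsoever.
\end{itemize}
\end{theorem}

\begin{proof}
The variables $p-k_t$ are i.i.d., bounded, and have mean $a=\rho q-m$.

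(a) By \eqref{eq:intervals} and Hoeffding's inequality, $r\ge aT/2-n$ except with probability $e^{-c'T}$. If $g_t>0$, then $h_{t+1}=0$. Since $g_t\le p$, at least $r/p-1$ times $t<T$ have $h_t=0$. The value $h_t$ depends only on earlier losses. Thus $f-\rho\,\#\{t<T:h_t=0\}$ is a sum of $T$ bounded martingale differences. By Azuma's inequality, after decreasing $c'$, we have $f\ge\rho aT/(4p)-n-1$ except with probability $2e^{-c'T}$. Apply Theorem~\ref{thm:exact}(c).

(b) Since $a<0$, some $\vartheta>0$ satisfies $\mathbb Ee^{\vartheta(p-k_t)}\le1$. By Ville's inequality for nonnegative supermartingales, the partial sums of $p-k_t$ from a given start ever exceed $n$ with probability at most $e^{-\vartheta n}$. A union bound and \eqref{eq:intervals} give $r=0$ with the stated probability. Apply the definition of regularity.
\end{proof}

\begin{remark}
If only whole samples are lost, then $\dim\A_\Omega$ does not depend on $D$, as the substitution $y\mapsto y-Du$ shows. In that case the proofs use regularity only for patterns of the same kind. Theorem~\ref{thm:random} and case (P2) of Theorem~\ref{thm:poly} below therefore also cover almost every strictly proper system.
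\end{remark}

\section{Uncertainty quantification}\label{sec:uq}

The condition in Theorem~\ref{thm:exact}(a) also gives stability with respect to noise. This needs a separate argument, because a competing system may assign arbitrarily large values to the missing entries.

\begin{theorem}\label{thm:lipschitz}
Let $\min_ir_i(\Omega)>\nu_1$, let $\B$ be controllable of order $n$, and let $N\ge n$. For almost every $w\in\B|_T$ there is a constant $c=c(\B,w,\Omega,N)$ such that all $\B'\in\Ln$ and all $w'\in\B'|_T$ satisfy
\begin{equation}\label{eq:lipschitz}
\gap(\B'|_N,\B|_N)\le c\,\big\|(w'-w)|_\Omega\big\|.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lipschitz}.
\end{proof}

Suppose that each measured entry has an error of at most $\bar\varepsilon$. Then the true system fits the data with misfit at most $\sqrt{|\Omega|}\,\bar\varepsilon$. By \eqref{eq:lipschitz}, every SLRA solution in $\Ln$ with at most this misfit has a gap of at most $2c\sqrt{|\Omega|}\,\bar\varepsilon$. Finding such a solution is a nonconvex problem. In the next section we avoid it, at the price of more data.

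\section{Robust and efficient recovery}\label{sec:robust}

\subsection{Robust scheme}

We take finitely many windows of length $d$ from the record and write their measured parts as
\[
v_j=E_j(\omega_j+e_j),\qquad j=1,2,\dots
\]
Here $\omega_j\in\R^{qd}$ is a trajectory, $e_j$ is an error, and $E_j$ consists of the rows of $I_{qd}$ indexed by the pattern $\Omega_j$ of the window. The patterns may all be different. Section~\ref{sec:efficiency} shows how to satisfy the following assumption with one experiment.

\begin{assumption}\label{as:windows}
There is a filtration $(\mathcal F_j)$ such that $E_j$ is $\mathcal F_{j-1}$-measurable and $\omega_j,e_j$ are $\mathcal F_j$-measurable. There is a fixed unknown matrix $\Sigma$ with $\im\Sigma=\B|_d$ and $\tr\Sigma\le1$ such that
\[
\mathbb E[\omega_j\omega_j^\top\mid\mathcal F_{j-1}]=\Sigma,\qquad \omega_j\omega_j^\top\preceq\mu\Sigma,\qquad\|e_j\|\le\eta .
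\]
The numbers $\mu\ge1$ and $\eta\in(0,1/2]$ are known.
\end{assumption}

Let $\kappa^2$ be the smallest nonzero eigenvalue of $\Sigma$, which measures the level of excitation. Put $\Sigma_j=E_j\Sigma E_j^\top$, so that $\ker\Sigma_j=\A_{\Omega_j}(\B)$. To locate this kernel accurately from few windows, we estimate $\Sigma_j$ with a \emph{relative} error in every direction, down to a floor $\alpha$. For a failure probability $\delta\in(0,1)$, let
\begin{equation}\label{eq:parameters}
\chi=16+(qd)^2\ln(1+\eta^{-4})+2\ln(1/\delta),\qquad J=\lceil65\mu^2\chi^2\rceil,\qquad\alpha=J\eta^2 .
\end{equation}
For each window, Algorithm~\ref{alg:cov} shrinks an upper bound $K$ on $\Sigma_j+\alpha I$ for as long as the earlier windows justify it. If it has to stop early, it uses the window, weighted by $K^{-1}$, to update a least-squares estimate of $\Sigma$.

\begin{algorithm}[Reweighted recursive least squares]\label{alg:cov}\leavevmode

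\noindent\textbf{Input:} The windows $(E_j,v_j)$ and the numbers $\mu,\eta,\delta$.

\noindent Set $V=I_{(qd)^2}$ and $b=0$. For $j=1,2,\dots$ do the following.
\begin{itemize}
\item[1)] Define $X\in\R^{qd\times qd}$ by $\mathrm{vec}(X)=V^{-1}b$, and set $K=(1+\alpha)I$.
\item[2)] Repeat $\lceil2\log_2(1/\eta)\rceil$ times: set $Z=E_j^\top K^{-1}E_j$. If
\begin{equation}\label{eq:test}
\tr\big(V^{-1}(Z\otimes Z)\big)>1/(64\mu^2\chi),
\end{equation}
go to Step 4. Otherwise replace $K$ by $E_jXE_j^\top+K/4+\alpha I$, and abort unless $K\succeq\alpha I$.
\item[3)] Mark window $j$ as \emph{resolved}, store $K_j=K$, and pass to the next window.
\item[4)] Set $\psi=E_j^\top K^{-1}v_j$. Add $Z\otimes Z$ to $V$ and $\psi\otimes\psi$ to $b$, and pass to the next window.
\end{itemize}
\textbf{Output:} The matrices $K_j$ of the resolved windows.
\end{algorithm}

\begin{lemma}\label{lem:cov}
Let Assumption~\ref{as:windows} hold. With probability at least $1-\delta$, Algorithm~\ref{alg:cov} does not abort, fewer than $J$ windows remain unresolved, and every resolved window satisfies
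\begin{equation}\label{eq:relative}
\Sigma_j+\alpha I\preceq K_j\preceq3(\Sigma_j+\alpha I).
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:cov}.
\end{proof}

The number $J$ depends neither on the patterns nor on the conditioning of the matrices $\Sigma_j$. We apply the lemma under one of two conditions, with the counter \eqref{eq:counter} restarted in each window.
\begin{itemize}
\item[(C1)] For each output $i$, at least $J$ windows have $r_i(\Omega_j)\ge1$.
\item[(C2)] The system $\B$ is regular, and at least $J$ windows have $f(\Omega_j)\ge1$.
\end{itemize}
The annihilators found in such windows can have spurious polynomial factors. Lemma~\ref{lem:ann}(c) shows that these factors have no effect on finitely supported signals. For $W\succeq0$ of size $qd$, we therefore define a symmetric matrix $H(W)$ of size $q(N+2n)$ by
\[
x^\top H(W)x=\sum_{t\in\Z}x_{[t,t+d-1]}^\top W\,x_{[t,t+d-1]} .
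\]

\begin{algorithm}[Predictor]\label{alg:pred}\leavevmode

\noindent\textbf{Input:} The output of Algorithm~\ref{alg:cov} and a length $N\ge n$.
\begin{itemize}
\item[1)] Under (C1), select for each $i$ one resolved window with $r_i\ge1$. Under (C2), select one resolved window with $f\ge1$. Set $W=3\alpha\sum_jE_j^\top K_j^{-1}E_j$, summed over the selected windows.
\item[2)] Let $U$ contain orthonormal eigenvectors for the $m(N+2n)-n$ smallest eigenvalues of $H(W)$.
\item[3)] Let $\widehat P$ contain the leading $mN+n$ left singular vectors of $SU$.
\end{itemize}
\textbf{Output:} The predictor $\widehat P$.
\end{algorithm}

\begin{theorem}\label{thm:predictor}
Let $\B$ be controllable of order $n$, and let Assumption~\ref{as:windows} and either \textup{(C1)} or \textup{(C2)} hold. With probability at least $1-\delta$, for every $N\ge n$,
\begin{equation}\label{eq:predictor}
\gap(\im\widehat P,\B|_N)\le c\,\frac{\sqrt J\,\eta}{\kappa},
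\end{equation}
where $c$ depends only on $\B$, $d$ and $N$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:predictor}.
\end{proof}

\subsection{Sample and computational efficiency}\label{sec:efficiency}

Algorithm~\ref{alg:cov} needs $O((qd)^6\log(1/\eta))$ arithmetic operations per window. Algorithm~\ref{alg:pred} forms $H(W)$ and computes one eigendecomposition and one SVD of size at most $q(N+2n)$. It remains to bound the length of the experiment.

\begin{assumption}\label{as:experiment}
The matrix $A$ is Schur stable, and the input entries are i.i.d.\ uniform on $[-\bar u,\bar u]$. Units are chosen so that all responses from rest have entries in $[-1,1]$. Each measured entry has an additive error of at most a known $\bar\varepsilon\in(0,1/4]$. The initial state, the errors and the pattern are jointly independent of the input. A settling time $\tau\ge n$ is known, such that $\|CA^kx\|_\infty\le\bar\varepsilon$ for all $k\ge\tau$ and all states $x$ that can occur.
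\end{assumption}

For a margin $\gamma\in(0,1]$, we consider the two kinds of loss from Section~\ref{sec:nominal}.
\begin{itemize}
\item[(P1)] For each $i$, at most $(1-\gamma)T$ entries of $(u,y^i)$ are missing, in arbitrary positions.
\item[(P2)] The system $\B$ is regular, and whole samples are kept independently with probability $\rho=(m+\gamma p)/q$.
\end{itemize}

\begin{theorem}\label{thm:poly}
Let $\B$ be controllable of order $n$, and let Assumption~\ref{as:experiment} and either \textup{(P1)} or \textup{(P2)} hold. Put
\[
d=\lceil2n/\gamma\rceil+1,\qquad\mu=3m(\tau+d),\qquad\eta=2\bar\varepsilon,
\]
and define $J$ by \eqref{eq:parameters}. Let $T$ be a multiple of $d$ with
\begin{equation}\label{eq:length}
T\ge12\,qJ(\tau+d)/\gamma .
\end{equation}
Then windows can be selected greedily from the pattern so that \eqref{eq:predictor} holds for all $N\ge n$ with probability at least $1-2\delta$. The number $\kappa$ has a positive lower bound that does not depend on $\tau$, $\bar\varepsilon$ or $T$.
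\end{theorem}

\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

The length \eqref{eq:length} is polynomial in $n$, $q$, $\tau$, $1/\gamma$, $\ln(1/\bar\varepsilon)$ and $\ln(1/\delta)$. It does not depend on $N$. For a fixed plant and bounded initial state, we can take $\tau=O(\ln(1/\bar\varepsilon))$. For fixed $\gamma$, $\delta$ and $N$, a record of length $O(\ln^5(1/\bar\varepsilon))$ then gives a gap of $O(\bar\varepsilon\ln^2(1/\bar\varepsilon))$. With noise-free data, $\bar\varepsilon$ can be chosen freely, and the gap decays at least as fast as $\exp(-c'T^{1/5})$ for some $c'>0$.

\begin{remark}
The factor $c/\kappa$ can be large, but with noise-free data only its logarithm enters the effort needed for a given accuracy. If $A,B,C,D,\bar u$ are rational, this logarithm is bounded by a polynomial in their bit length, $d$ and $N$. Indeed, the numbers $c_0^2,c_1^2$ in Appendix~\ref{app:predictor} and the lower bound on $\kappa^2$ are nonzero eigenvalues of rational symmetric matrices of polynomial size and bit length.
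\end{remark}

\begin{remark}
Under (P2), stability and random inputs can be replaced by a condition on the record. Fix any trajectory whose $T/d$ consecutive blocks span $\B|_d$, and fix errors of norm at most $\eta$ per block. Let $\Sigma$ be the average of $\omega\omega^\top$ over the blocks, in units with $\tr\Sigma\le1$. Suppose that a known $\mu$ bounds $\omega^\top\Sigma^\dagger\omega$ for all blocks. Draw $J'=\lceil4qJ/\gamma\rceil$ blocks uniformly with replacement. If repeated blocks received fresh losses, Assumption~\ref{as:windows} would hold exactly, and (C2) would hold with probability at least $1-\delta$ by the estimates in Appendix~\ref{app:poly}. A repetition has probability at most $J'^2d/T$. Hence \eqref{eq:predictor} holds with probability at least $1-2\delta-J'^2d/T$. This covers such records of unstable plants under feedback.
\end{remark}

\subsection{Use in predictive control}

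The robust eDDPC scheme with horizon $L$ needs a predictor of length $N=L+n$. The proof of its recursive feasibility and practical stability \cite[Sec.~5.3, App.~C]{eDDPC} uses the offline data only through one estimate: $\|\widehat P-P\|_F=O(\bar\varepsilon)$ for some orthonormal basis $P$ of $\B|_N$. Aligning principal vectors gives such a basis with
\[
\|\widehat P-P\|_F\le\sqrt{2(mN+n)}\,\gap(\im\widehat P,\B|_N).
\]
Theorem~\ref{thm:lipschitz} thus supplies this estimate for SLRA with missing offline data. Theorem~\ref{thm:poly} supplies it for Algorithm~\ref{alg:pred}, with the stated probability and with $\sqrt J\bar\varepsilon$ in the role of the noise level. The remaining hypotheses of \cite{eDDPC}, including complete online measurements, are still needed.

\section{Examples}\label{sec:examples}

\emph{No long complete window.} Let $m=p=1$, and let every third sample be lost entirely. No three consecutive samples are available. Nevertheless, Corollary~\ref{cor:any}(b) applies with $\gamma=1/3$. Almost every record of length $9n+6$ determines a controllable system of order $n$. If every second sample is lost instead, then $r=0$, and no record of any length determines a regular system.

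\emph{Redundancy alone is not sufficient for $p>1$.} Let $m=n=1$ and $p=2$, and let every second sample be lost. Each measured sample contributes one to $r$, while $f=0$. Each measured sample also satisfies a static relation, since $\dim\B|_1=2$. For a regular system, these relations span $\A_\Omega$. The data therefore reveal only $\B|_1$, however large $r$ is.

\emph{Missing inputs can amplify noise exponentially.} Let $G(z)=((1+z^{-1})/2)^n$, and let only the inputs at even times be missing. Then $r\ge\lfloor T/2\rfloor-n$. Consider a response from rest to an input $u$, extended by zero, with Fourier transform $\hat u$. Let $\hat v$ be the $\pi$-periodic function that equals $-\hat u/2$ on $(-\pi/2,\pi/2)$. The sequence $v$ is real and supported on even times, so $u'=u+v$ agrees with all measured inputs.

Apply $u'$ to the system $\B'$ with transfer function $2G$. Then $y'-y=G(u+2v)$. The spectrum of $u+2v$ vanishes on $(-\pi/2,\pi/2)$, and $|G|\le2^{-n/2}$ elsewhere. Since $\|u+2v\|\le\sqrt2\|u\|$, we obtain
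\[
\|(w'-w)|_\Omega\|\le2^{(1-n)/2}\|u\| .
\]
On the other hand, $u=y\equiv1$ is a trajectory of $\B$. The sum of the $N-n$ equations of $\B'|_N$ has norm at most $\sqrt{5(N-n)}$, and its value on this trajectory has modulus $N-n$. For $N\ge2n$, the gap is thus at least $1/\sqrt{20}$. Any constant for which \eqref{eq:lipschitz} holds at this record is at least $2^{n/2}/(7\|u\|)$.

\section{Conclusions}\label{sec:conclusions}

We determined, except at one borderline value of a counter, which patterns of missing inputs and outputs allow every controllable system of known order to be recovered from almost all of its trajectories. For almost every system under independent loss of whole samples, we found the critical rate $m/(m+p)$. For stable plants with i.i.d.\ uniform inputs, a reweighted least-squares algorithm works at every rate above these thresholds with polynomial resources. It provides the predictor estimate on which robust eDDPC rests.

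Our negative results concern exact determination from the measured values. They do not exclude statistical estimation that uses the distribution of the input. Two problems remain open. One is to close the gap between parts (c) and (d) of Theorem~\ref{thm:exact} for $p>1$. The other is to find an efficient algorithm that needs only the linear data length of Theorem~\ref{thm:random}. The polynomial in \eqref{eq:length} has a high degree, and we have neither optimized it nor tested the algorithm numerically.

\appendix

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

\emph{The formula.} Let $a_t$ be the maximum in \eqref{eq:intervals} over the times before $t$. Let $o_t$ be the same maximum when the last interval must end at $t-1$ but may be empty. An empty interval still costs $n$. Then $a_0=0$, $o_0=-n$, and
\[
a_{t+1}=\max\{a_t,\ o_t+p-k_t\},\qquad o_{t+1}=\max\{o_t+p-k_t,\ a_{t+1}-n\}.
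\]
Induction gives $a_t-o_t=h_t$ and $a_{t+1}-a_t=g_t$. This proves \eqref{eq:intervals}.

\emph{The lower bound.} An interval $I$ contains $\sum_{t\in I}(q-k_t)$ measured entries, and $\dim\B'|_{|I|}\le m|I|+n$. At least $\sum_{t\in I}(p-k_t)-n$ independent annihilators are therefore supported on these entries. Contributions from disjoint intervals are independent.

\emph{Equality.} The number $\dim\B|_\Omega=|\Omega|-\dim\A_\Omega(\B)$ is the rank of a matrix that is polynomial in $(A,B,C,D)$. There are countably many patterns. It thus suffices to find, for each $\Omega$, one system with $n$ states and $\dim\A_\Omega\le r(\Omega)$.

Choose integers $0\le\ell_1\le\dots\le\ell_p\le\ell_1+1$ with sum $n$, and consider the equations
\begin{equation}\label{eq:kernel}
\sum_{j=0}^{\ell_i}\sum_{c=1}^q\theta_{i,c,j}\,w_{s+j,c}=0,\qquad i\in\Z_{[1,p]},\quad s\ge0 .
\end{equation}
Suppose that the $p\times p$ matrix of leading output coefficients $(\theta_{i,c,\ell_i})_{c>m}$ is invertible. Then \eqref{eq:kernel} has an observer form realization with $n$ states \cite{Kailath}. The equations can be solved forward in time for the outputs. Hence those with $s+\ell_i<T$ are independent and describe the length-$T$ trajectories exactly. Let $M$ be their coefficient matrix, restricted to the columns of the missing entries. The space $\A_\Omega$ is isomorphic to the left kernel of $M$.

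Join equation $(s,i)$ to the missing entry $(t,c)$ if $s\le t\le s+\ell_i$. Take a maximum matching in this bipartite graph, and consider the minor of $M$ on its rows and columns. Order the rows by $s+i/p$ and the columns by $t+c/q$. Both $s$ and $s+\ell_i$ are nondecreasing along the rows. Any two crossing edges can therefore be uncrossed, so the order-preserving bijection is also a matching. Now substitute
\[
\theta_{i,c,j}=\zeta^{(j+c/q-i/p)^2},\qquad\zeta>0 .
\]
The exponent of each term of the minor is the sum of the squared differences between matched positions. By the rearrangement inequality, the order-preserving bijection is its unique minimizer. The minor is thus nonzero for small $\zeta$, and it is a nonzero polynomial in $\theta$. Choose $\theta$ so that both this minor and the leading determinant are nonzero.

For this system, $\dim\A_\Omega$ is at most the number of unmatched equations. By the deficiency form of Hall's theorem \cite{LP}, that number is the maximum, over sets $\mathcal E$ of equations, of $|\mathcal E|$ minus the number of neighbors of $\mathcal E$. Split the union of the time spans of $\mathcal E$ into maximal intervals $I$. The neighbors of $\mathcal E$ are all the missing entries in these intervals. Each $I$ satisfies $|I|\ge\ell_1+1\ge\ell_p$, so it contains exactly $\sum_i(|I|-\ell_i)=p|I|-n$ equations. By \eqref{eq:intervals}, the maximum is at most $r(\Omega)$.\hfill$\blacksquare$

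\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

For $\B'\in\Ln$, the trajectories $w\in\B|_T$ with $w|_\Omega\in\B'|_\Omega$ form a subspace of codimension
\begin{equation}\label{eq:codim}
\dim\A_\Omega(\B')-\dim\big(\A_\Omega(\B')\cap\A_\Omega(\B)\big).
\end{equation}

(a) Fix $i$ and keep only the channels $(u,y^i)$. Consider a single-output system with at most $n$ states whose transfer function differs from the $i$th row of $G$. By Lemma~\ref{lem:ann}(b) with $p=1$, it has no nonzero annihilator in common with the true subsystem. By Lemma~\ref{lem:rank}, the codimension \eqref{eq:codim} is at least $r_i>\nu_1$. Lemma~\ref{lem:dim} shows that almost every $w$ excludes all these systems at once. Doing this for every $i$, we find that any consistent $\B'\in\Ln$ has transfer function $G$, and so equals $\B$.

(c) For a space $\mathcal W$ of annihilators of degree less than $T$, let
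\[
\mathcal W_t=\{\lambda_t:\ \lambda\in\mathcal W,\ \deg\lambda\le t\},\qquad\text{so that}\qquad\dim\mathcal W=\sum_{t<T}\dim\mathcal W_t .
\]
Regularity, applied to the truncations of $\Omega$, gives $\dim\A_\Omega(\B)_t=g_t$. Let $\B'\in\Ln$ with $\B'\ne\B$, and put $\mathcal W=\A_\Omega(\B')\cap\A_\Omega(\B)$. If $\dim\mathcal W_t=p$ for some $t$, there are $p$ common annihilators with independent leading coefficients. They have full rank, which contradicts Lemma~\ref{lem:ann}(b). Therefore
\[
\dim\mathcal W\le\sum_t\min\{g_t,p-1\}=r-f .
\]
By Lemma~\ref{lem:rank}, the codimension \eqref{eq:codim} is at least $f>\nu$. Apply Lemma~\ref{lem:dim}.

(d) Almost every quadruple is similar to exactly one in which the first $n$ rows of the observability matrix form the identity. Such a quadruple is specified freely by the next $p$ rows and by $B$ and $D$. This gives coordinates $\theta\in\R^\nu$, and distinct $\theta$ give distinct behaviors $\B_\theta$. By Lemma~\ref{lem:rank}, we have $\dim\B_\theta|_\Omega=|\Omega|-r$ on a nonempty Zariski open set $\mathcal U$. Thus
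\[
\{(\theta,v):\ \theta\in\mathcal U,\ v\in\B_\theta|_\Omega\}
\]
is a semialgebraic vector bundle of total dimension $\nu+|\Omega|-r>|\Omega|$. The pairs for which $v$ is consistent with no other point of $\mathcal U$ form a semialgebraic subset that projects injectively into $\R^\Omega$. This subset has dimension at most $|\Omega|$, so it has measure zero in the bundle. Fubini's theorem gives the claim.

(b) Choose $i$ with $r_i<\nu_1$. Apply (d) with $p=1$ to the channels $(u,y^i)$, and take a controllable system of order $n$ for which its conclusion holds. Append identically zero outputs to this system and to its competitors.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lipschitz}}\label{app:lipschitz}

\emph{Bound on the annihilators.} Fix $i$. Let $\Theta$ be the space of polynomial rows of degree at most $n$ that involve only $(u,y^i)$. Its dimension is $\nu_1+1$. Let $\mathcal N_i\subset\Theta$ be the subspace of annihilators of $\B$. For $\theta\in\Theta$ and $x\in\R^{qT}$, write $\theta*x=(\theta(\sigma)x)_{[0,T-n-1]}$. Let $Q_\theta$ be the orthogonal projector onto the orthogonal complement of $\{\theta*x:\ x|_\Omega=0\}$ in $\R^{T-n}$.

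We have $\operatorname{rank}Q_\theta\ge r_i$ for all $\theta$. Indeed, each interval $I$ in an optimal family in \eqref{eq:intervals} contains $|I|-n$ shifts of $\theta$. Each missing entry of $(u,y^i)$ in $I$ imposes one linear condition on the coefficients of their combinations.

For a unit vector $\theta\notin\mathcal N_i$, let $\xi_\theta$ be its normalized component orthogonal to $\mathcal N_i$. Let $\mathcal Z$ be the closure of the set of pairs $(\xi_\theta,Q_\theta)$. This set is compact and semialgebraic, and $\dim\mathcal Z\le\nu_1$. Every $(\xi,Q)\in\mathcal Z$ consists of a unit vector $\xi\perp\mathcal N_i$ and a projector of rank at least $r_i$.

The map $w\mapsto\xi*w$ sends $\B|_T$ onto $\R^{T-n}$. Otherwise some nonzero polynomial multiple of $\xi$ would annihilate $\B$, contrary to Lemma~\ref{lem:ann}(a). Hence $\{w\in\B|_T:Q(\xi*w)=0\}$ has codimension at least $r_i>\nu_1$. By Lemma~\ref{lem:dim} and compactness, almost every $w$ satisfies
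\[
a_i:=\min_{(\xi,Q)\in\mathcal Z}\|Q(\xi*w)\|>0\qquad\text{for all }i .
\]

Fix such a $w$. Let $w'\in\B'|_T$ with $\B'\in\Ln$, and put $\epsilon=\|(w'-w)|_\Omega\|$. The length-$(n+1)$ trajectories of $(u,y^i)$ in any member of $\Ln$ span at most $\nu_1$ dimensions. So $\mathcal N_i\neq\{0\}$, and $\B'$ has a unit annihilator $\theta_i\in\Theta$. The projector $Q_{\theta_i}$ removes the contribution of the missing entries. If $\theta_i\notin\mathcal N_i$, it follows that
\[
a_i\dist(\theta_i,\mathcal N_i)\le\|Q_{\theta_i}(\theta_i*w)\|=\|Q_{\theta_i}(\theta_i*(w-w'))\|\le\sqrt{n+1}\,\epsilon .
\]
In either case there is a unit vector $\bar\theta_i\in\mathcal N_i$ with $\|\theta_i-\bar\theta_i\|=O(\epsilon)$. Here and below, the implied constants do not depend on $\B'$ or $w'$.

\emph{Bound on the gap.} Define $\Cc'$ for $\B'$ in the same way as $\Cc$. Then $\dim\Cc'\ge m(N+2n)-n=\dim\Cc$ and $S\Cc'\subseteq\B'|_N$. Any unit vectors $\bar\theta_i\in\mathcal N_i$, $i\in\Z_{[1,p]}$, have full rank. By Lemma~\ref{lem:ann}(c) and compactness of the unit spheres, there is a constant $c'$, independent of these vectors, such that
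\[
\dist(x,\Cc)\le c'\sum_i\|\bar\theta_i(\sigma)x\|\qquad\text{for all }x\in\R^{q(N+2n)} .
\]
Every $x\in\Cc'$ satisfies $\theta_i(\sigma)x=0$, and hence $\dist(x,\Cc)=O(\epsilon)\|x\|$. By \eqref{eq:gap}, $\gap(\Cc',\Cc)=O(\epsilon)$. Every unit vector in $\B|_N$ equals $Sx$ for some $x\in\Cc$ with $\|x\|=O(1)$. It therefore lies within $O(\epsilon)$ of $\B'|_N$. Since $\dim\B'|_N\le\dim\B|_N$, a second use of \eqref{eq:gap} proves \eqref{eq:lipschitz}.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:cov}}\label{app:cov}

We identify matrices with their vectorizations. For the current window and the current $K\succeq\alpha I$, define
\[
\mathcal M(Y)=K^{-1/2}E_jYE_j^\top K^{-1/2}.
\]
Then $\mathcal M^*\mathcal M=Z\otimes Z\preceq\alpha^{-2}I$ and $\psi\otimes\psi=\mathcal M^*(K^{-1/2}v_jv_j^\top K^{-1/2})$. The operator $V$ preserves symmetric matrices, so $X$ is symmetric. We call an execution of Step 4 an \emph{update}, and write $\mathcal M_j$ for the map used in it.

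\emph{Number of updates.} After at most $J$ updates, $V\preceq(1+J\alpha^{-2})I\preceq(1+\eta^{-4})I$. Thus
\begin{equation}\label{eq:logdet}
\ln\det V+2\ln(1/\delta)<\chi .
\end{equation}
An update multiplies $\det V$ by at least $1+\tr(V^{-1}(Z\otimes Z))$. By \eqref{eq:test} and $\ln(1+x)\ge x/(1+x)$, it increases $\ln\det V$ by at least $1/(65\mu^2\chi)$. After $J$ updates we would have $\ln\det V\ge\chi$, contrary to \eqref{eq:logdet}. Hence there are always fewer than $J$ updates.

\emph{A martingale bound.} Call $K$ \emph{valid} if $K\succeq\Sigma_j+\alpha I$. Whether window $j$ leads to an update with a valid $K$ is an $\mathcal F_{j-1}$-measurable event. The map $\mathcal M_j$ is also $\mathcal F_{j-1}$-measurable, because Steps 1 and 2 do not use $v_j$. For a valid $K$, Assumption~\ref{as:windows} gives
\begin{equation}\label{eq:whitened}
\|K^{-1/2}E_j\omega_j\|^2\le\mu,\qquad\|K^{-1/2}E_je_j\|^2\le\eta^2/\alpha=1/J .
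\end{equation}
With sums over the valid updates $l\le j$, define
\[
\Psi_j=\sum_l\mathcal M_l^*\mathcal M_l(\omega_l\omega_l^\top-\Sigma),\qquad\bar V_j=I+\sum_l\mathcal M_l^*\mathcal M_l .
\]
For a fixed matrix $Y$, \eqref{eq:whitened} implies $|\langle\mathcal M_lY,\mathcal M_l(\omega_l\omega_l^\top)\rangle|\le\mu\|\mathcal M_lY\|_F$. By Hoeffding's lemma,
\[
\exp\Big(\langle Y,\Psi_j\rangle/\mu-\tfrac12\langle Y,(\bar V_j-I)Y\rangle\Big)
\]
is a supermartingale with initial value one. As in \cite{Abbasi}, we integrate over a standard Gaussian $Y$. The result is the supermartingale $(\det\bar V_j)^{-1/2}\exp\big(\|\Psi_j\|_{\bar V_j^{-1}}^2/(2\mu^2)\big)$. By Ville's inequality, \eqref{eq:logdet} and $\bar V_j\preceq V$, with probability at least $1-\delta$ we have
\begin{equation}\label{eq:event}
\|\Psi_j\|_{\bar V_j^{-1}}^2\le\mu^2\big(\ln\det\bar V_j+2\ln(1/\delta)\big)\le\mu^2\chi\qquad\text{for all }j .
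\end{equation}
We work on this event and show by induction that every $K$ is valid.

\emph{Error of the estimate.} Suppose that all updates before window $j$ were valid. Then $V=\bar V_{j-1}$ and
\[
V(X-\Sigma)=-\Sigma+\Psi_{j-1}+\sum_l\mathcal M_l^*R_l,\qquad R_l=\mathcal M_l(\omega_le_l^\top+e_l\omega_l^\top+e_le_l^\top).
\]
By \eqref{eq:whitened}, $\|R_l\|_F\le2\sqrt{\mu/J}+1/J\le3\sqrt{\mu/J}$. Since $\sum_l\mathcal M_l^*\mathcal M_l\preceq V$, the last sum has $V^{-1}$-norm at most $(\sum_l\|R_l\|_F^2)^{1/2}\le3\sqrt\mu$. Also $\|\Sigma\|_{V^{-1}}\le\|\Sigma\|_F\le1$. With \eqref{eq:event} and $\chi\ge16$, this gives
\begin{equation}\label{eq:confidence}
\|X-\Sigma\|_V\le1+\mu\sqrt\chi+3\sqrt\mu\le2\mu\sqrt\chi .
\end{equation}

\emph{The inner loop.} The initial matrix $K=(1+\alpha)I$ is valid. Whenever \eqref{eq:test} fails, \eqref{eq:confidence} yields
\[
\|\mathcal M(X-\Sigma)\|_F\le\sqrt{\tr(V^{-1}\mathcal M^*\mathcal M)}\ \|X-\Sigma\|_V\le\tfrac14 .
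\]
Hence $-K/4\preceq E_jXE_j^\top-\Sigma_j\preceq K/4$, and the next iterate $K^+$ satisfies
\[
\Sigma_j+\alpha I\preceq K^+\preceq\Sigma_j+\alpha I+K/2 .
\]
So $K^+$ is valid and the algorithm does not abort. This completes the induction. The upper inequality also shows that $K\preceq2(\Sigma_j+\alpha I)+2^{-k}I$ after $k$ passes. At the end of the loop, $2^{-k}\le\eta^2\le\alpha$, which proves \eqref{eq:relative}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:predictor}}\label{app:predictor}

We work on the event of Lemma~\ref{lem:cov}. Fewer than $J$ windows are unresolved, so the selection in Algorithm~\ref{alg:pred} is possible. It contains at most $p$ windows.

The spaces $\A_{\Omega_j}(\B)$ of the selected windows together have full rank. Under (C1), Lemma~\ref{lem:rank} gives for each $i$ a nonzero annihilator that involves only $(u,y^i)$. Under (C2), a time with $g_t=p$ gives $p$ annihilators with independent leading coefficients, as in Appendix~\ref{app:exact}.

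Let $W_0$ be the sum of the orthogonal projectors onto these spaces in $\R^{qd}$. By Lemma~\ref{lem:ann}(c), $\ker H(W_0)=\Cc$. Only finitely many matrices $W_0$ can occur for a given $d$. Hence there is $c_1=c_1(\B,d,N)>0$ with $x^\top H(W_0)x\ge c_1^2\dist(x,\Cc)^2$ for all $x$. The upper bound in \eqref{eq:relative} gives
\[
3\alpha K_j^{-1}\succeq\alpha(\Sigma_j+\alpha I)^{-1}\succeq\Pi_{\ker\Sigma_j}.
\]
Thus $W\succeq W_0$, and
\begin{equation}\label{eq:lower}
x^\top H(W)x\ge c_1^2\dist(x,\Cc)^2\qquad\text{for all }x .
\end{equation}

Every $\omega\in\B|_d=\im\Sigma$ satisfies $\omega\omega^\top\preceq\kappa^{-2}\|\omega\|^2\Sigma$. Since $K_j\succeq\Sigma_j$, it follows that $\omega^\top W\omega\le3p\alpha\kappa^{-2}\|\omega\|^2$. All windows of a signal $x\in\Cc$ lie in $\B|_d$, and each sample lies in $d$ windows. Therefore
\begin{equation}\label{eq:upper}
x^\top H(W)x\le3pd\alpha\kappa^{-2}\|x\|^2\qquad\text{for all }x\in\Cc .
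\end{equation}
By the Courant--Fischer theorem, \eqref{eq:upper} also holds on $\im U$, which has the same dimension as $\Cc$. Together with \eqref{eq:lower} and \eqref{eq:gap}, this gives
\[
\gap(\im U,\Cc)\le\zeta:=\frac{\sqrt{3pd\alpha}}{c_1\kappa}.
\]

The matrix $S\Pi_{\Cc}$ has image $\B|_N$. Let $c_0$ be its smallest nonzero singular value. We have $\|SUU^\top-S\Pi_{\Cc}\|\le\zeta$. If $\zeta\le c_0/2$, then the $(mN+n)$th singular value of $SUU^\top$ is at least $c_0/2$. Every unit vector in $\im\widehat P$ then equals $SUU^\top x$ with $\|x\|\le2/c_0$, and so lies within $2\zeta/c_0$ of $\B|_N$. Hence the gap is at most $2\zeta/c_0$. If $\zeta>c_0/2$, this bound holds trivially. Since $\alpha=J\eta^2$, we obtain \eqref{eq:predictor} with $c=2\sqrt{3pd}/(c_0c_1)$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

\emph{Counting useful blocks.} Divide the record into $T/d$ consecutive blocks, and put $a=\lceil\tau/d\rceil$. Since $2a+1\le3(\tau+d)/d$, condition \eqref{eq:length} implies
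\begin{equation}\label{eq:blocks}
\frac{\gamma T}{2d}\ge2qJ(2a+1).
\end{equation}

Under (P1), fix $i$. For each block, consider $d$ minus the number of missing entries of $(u,y^i)$. This number is at most $d$, and its average over the blocks is at least $\gamma d$. It therefore exceeds $n$ in at least a fraction $\gamma-n/d\ge\gamma/2$ of the blocks. These blocks have $r_i\ge1$. By \eqref{eq:blocks}, there are at least $pJ(2a+1)$ of them.

Under (P2), let $Y$ be the sum of $p-k_t$ over the first $d-1$ samples of a block. Then $Y\le p(d-1)$ and $\mathbb EY=\gamma p(d-1)$. Hence
\[
\mathbb P(Y\ge n)\ge\gamma-\frac{n}{p(d-1)}\ge\frac\gamma2 .
\]
If $Y\ge n$, the counter of the block reaches zero at some time $t\le d-1$, since otherwise \eqref{eq:counter} would give $0<h_{d-1}\le n-Y$. At the first such time, the sample is kept with conditional probability $\rho$. Thus the blocks have $f\ge1$ independently, each with probability at least $\rho\gamma/2\ge\gamma/(2q)$. By \eqref{eq:blocks}, the expected number of such blocks is at least $2J(2a+1)$. By Chernoff's bound, there are at least $J(2a+1)$ of them except with probability $e^{-J/4}\le\delta$.

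\emph{Selecting windows.} Discard the first $a$ blocks. Repeatedly select a remaining useful block, and remove it together with its $a$ neighbors on each side. Each selection removes at most $2a+1$ blocks. We can therefore select $J$ blocks for each output under (P1), and $J$ blocks under (P2). The selected windows satisfy (C1) or (C2), respectively. Each of them is preceded by at least $\tau$ samples that belong to no selected window.

\emph{Verifying Assumption~\ref{as:windows}.} Condition on the pattern, the errors and the initial state. Number the windows chronologically, with starting times $t_j$, and divide the data by $\sqrt{qd}$. Let $\mathcal F_j$ be generated by the inputs up to the end of window $j$. Let $\omega_j=F\xi_j$ be the scaled response in this window to the inputs $\xi_j=u_{[t_j-\tau,t_j+d-1]}$, applied from rest. The matrix $F$ does not depend on $j$, and $\xi_j$ is independent of $\mathcal F_{j-1}$. Hence
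\[
\Sigma=\frac{\bar u^2}{3}FF^\top,\qquad\omega_j\omega_j^\top\preceq\|\xi_j\|^2FF^\top\preceq3m(\tau+d)\,\Sigma .
\]
The choice of units gives $\|\omega_j\|\le1$, and so $\tr\Sigma\le1$. Controllability and $\tau\ge n$ give $\im\Sigma=\B|_d$. Increasing $\tau$ only adds columns to $F$, so $\kappa$ is at least its value for $\tau=n$. Finally, $e_j$ is the scaled sum of the measurement error and the free response from the state at time $t_j-\tau$. It is $\mathcal F_j$-measurable and satisfies $\|e_j\|\le2\bar\varepsilon$. Theorem~\ref{thm:predictor} completes the proof.\hfill$\blacksquare$

\end{document}
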